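# A Trade-off Between the Calmness and Lipschitz Moduli of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove lower bounds showing that, in high dimension, a small calmness modulus of the argmin mapping of a linear program comes at the price of a large Lipschitz modulus. The space $\mathbb R^n$ carries the Euclidean norm, and the active constraint vectors have norm at most one. Suppose that a point is the unique solution, with calmness modulus at most $\kappa$, for all objective vectors within relative distance $\theta\le1$ of the nominal one. Then the Lipschitz modulus is at least $\theta e^{n/(64\kappa^2)}/(2500\kappa)$. We also give a point-based lower bound for every program with a nonzero objective and a unique solution. For an arbitrary constraint system and vertex, the inequality $\mathrm{clm}^2\cdot\log\mathrm{lip}\ge n/4096$ holds for all objective vectors having that vertex as their unique solution, except for a fraction of at most $n^{-n}$. Explicit programs show that the exponents are sharp up to a logarithmic factor.

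**Key words:** *linear programming, Aubin property, Lipschitz modulus, calmness modulus, degeneracy, lower bounds*

**Mathematics Subject Classification:** *90C31, 49J53, 90C05, 52A40.*

## 1 Introduction

This paper asks how small the Lipschitz modulus of the optimal set mapping of a linear program can be. Its point of departure is the work of Cánovas, Parra and Toledo [7], who characterized the Aubin property under perturbations of all data and computed the modulus. Their upper estimate rests on a theorem of Li [10]: for a lower semicontinuous mapping, a calmness constant valid at all nearby parameters is also a Lipschitz constant. The calmness modulus at the nominal parameter may be smaller. Under canonical perturbations, it is $\sqrt5$ in [7, Example 4.2], while the Lipschitz modulus is $\sqrt{17}$.

One might hope to improve [7] by showing that the two moduli are comparable when the calmness modulus is small. Our results go in the opposite direction. We use the Euclidean norm in $\mathbb R^n$, $n\ge 2$, and assume that the constraint vectors active at the solution $\bar x$ have norm at most one. Write $\mathrm{clm}(c)$ and $\mathrm{lip}(c)$ for the two moduli under canonical perturbations when the objective vector is $c$.

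- Suppose that $\bar x$ is the unique solution and $\mathrm{clm}(c)\le\kappa$ whenever $\|c-\bar c\|<\theta\|\bar c\|$, where $\bar c\neq0$ and $0<\theta\le1$. Then
$$\mathrm{lip}(\bar c)\ge\frac{\theta}{2500\,\kappa}\,e^{n/(64\kappa^2)}.$$
For fixed $\kappa$ and $\theta$, the Lipschitz modulus of *every* such program is thus exponential in $n$.
- Every program with a unit objective vector $\bar c$ and a unique solution satisfies $\mathrm{lip}(\bar c)\ge\gamma^2e^{\gamma^2n/64}/2500$. Here $1/\gamma$ is the calmness modulus of the level set mapping of [6], which is given by the nominal data.
- For every constraint system, $\mathrm{clm}(c)^2\log\mathrm{lip}(c)\ge n/4096$ holds for all $c$ having $\bar x$ as unique solution, apart from a set of relative measure at most $n^{-n}$.

By [7], the Lipschitz modulus under full perturbations is $(\|\bar x\|+1)\,\mathrm{lip}(c)$, so these bounds apply to it as well. We have not optimized the constants.

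Section 2 fixes the model and collects known results. Section 3 contains the two ingredients of the proofs. First, a small calmness modulus forces $-c$ to lie very close to a cone generated by few constraint vectors. This already limits the size of the neighborhood in [7, Theorem 3.5]. Second, a small Lipschitz modulus allows this to happen only on a set of very small volume (Theorem 3.4). Section 4 derives the lower bounds, in Theorems 4.1 and 4.2 and Corollary 4.3. It ends with examples, which show that the exponents are sharp up to a logarithmic factor, and with two open questions.

Formulas for the two moduli were obtained in [3, 4, 6, 7]. They express the Lipschitz modulus through the worst conditioned basis whose cone contains $-c$. Exponentially ill-conditioned bases are known in particular families: $0/1$ matrices [1], Gaussian matrices [13], and the Ben-Tal–Nemirovski approximation of the disk [2].

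The closest general result we know is due to Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [8]. For $n\ge4$, they bound the number of pairwise non-collinear vectors in $\mathbb R^n$ by $\pi n^4$ times their circuit imbalance measure. A polytope in the unit ball with a dimension-free inradius has exponentially many vertices, so a bounded calmness modulus occurs only in highly degenerate programs. Hence [8] implies that *some* basis of such a program is exponentially ill-conditioned. That basis need not contain $-c$ in its cone, and so it may have no effect on the Lipschitz modulus. In fact, Example 4.6 has arbitrarily many non-collinear active constraints and Lipschitz modulus $O(\sqrt n)$.

Our argument uses Brouwer's theorem and a volume comparison. Two of its steps adapt known ideas. Lemma 3.1 is a variant of the linear convergence of greedy methods on cones [9, 11], with the calmness modulus as the rate parameter. Lemma 3.3 is a quantitative form of Minty's parametrization [12].

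## 2 The Model and Preliminaries

We first describe the model, then recall what is known about its moduli, and finally list the tools needed from convex geometry.

### 2.1 The model

Let $n\ge2$ and let $T$ be a finite set. We consider the programs
$$P(c,a,b):\qquad\text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\ t\in T,$$
with $x\in\mathbb R^n$. The optimal set is denoted by $\mathcal S(c,a,b)$, and $\mathcal S_{\bar a}(c,b):=\mathcal S(c,\bar a,b)$ is the mapping for canonical perturbations. Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its closed unit ball, and $|E|$ is the volume of a measurable set $E$ (or the cardinality of an index set). As in [7], parameters carry the norm $\max\{\|c\|,\max_t\|a_t\|,\max_t|b_t|\}$.

Fix a system $(\bar a,\bar b)$ and a feasible point $\bar x$. Let $I:=\{t\in T\mid\bar a_t'\bar x=\bar b_t\}$. We assume the normalization
$$\|\bar a_t\|\le1\quad\text{for all }t\in I.\tag{2.1}$$
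Some normalization is needed, since rescaling the constraints rescales both moduli.

For $F\subset I$, let $A_F$ be the matrix with rows $\bar a_t'$, $t\in F$, and put $A:=A_I$. Let $C_F:=\operatorname{cone}\{\bar a_t,\ t\in F\}$, with $C_\emptyset=\{0\}$. The objective vectors for which $\bar x$ is the unique solution form the open cone
$$\mathcal C:=-\operatorname{int}C_I=\{c\mid Ax\le0\text{ and }c'x\le0\text{ imply }x=0\}.$$
We assume $\mathcal C\neq\emptyset$, that is, $\bar x$ is a vertex. The *relative measure* of a measurable cone $E\subset\mathcal C$ is
$$\nu(E):=|E\cap B|\,/\,|\mathcal C\cap B|.$$

### 2.2 Background on the two moduli

The *Lipschitz modulus* $\operatorname{lip}\mathcal M(\bar y,\bar x)$ of a multifunction $\mathcal M$ is the infimum of the constants $\kappa$ such that $d(x,\mathcal M(\tilde y))\le\kappa\,d(y,\tilde y)$ for all $y,\tilde y$ near $\bar y$ and all $x\in\mathcal M(y)$ near $\bar x$. The *Aubin property* means that this modulus is finite. Fixing $\tilde y=\bar y$ gives the *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$.

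For $c\in-C_I$, that is, for those $c$ for which $\bar x$ is optimal, we write
$$\mathrm{clm}(c):=\operatorname{clm}\mathcal S_{\bar a}((c,\bar b),\bar x),\qquad\mathrm{lip}(c):=\operatorname{lip}\mathcal S_{\bar a}((c,\bar b),\bar x),$$
$$\mathcal K(c):=\{D\subset I\mid |D|\le n,\ -c\in C_D\}.$$
Clearly $\mathrm{clm}(c)\le\mathrm{lip}(c)$. The *Nürnberger condition* (NC) holds at $c$ if $(\bar a,\bar b)$ has a Slater point and every $D\in\mathcal K(c)$ has exactly $n$ elements.

**Theorem 2.1.** *Let $c\in-C_I$ and $p=(c,\bar a,\bar b)$.*

(i) [5, Thm. 16], [7, Thm. 3.5] *The following are equivalent: $\mathrm{lip}(c)<\infty$; $\mathcal S$ has the Aubin property at $(p,\bar x)$; $\mathcal S_{\bar a}$ is single valued and Lipschitz near $(c,\bar b)$; NC holds at $c$.*

(ii) [3, Cor. 2], [7, Thms. 2.8 and 4.1] *Under NC, each $A_D$ with $D\in\mathcal K(c)$ is nonsingular, and*
$$\frac{\operatorname{lip}\mathcal S(p,\bar x)}{\|\bar x\|+1}=\mathrm{lip}(c)=\max_{D\in\mathcal K(c)}\|A_D^{-1}\|=\max_{D\in\mathcal K(c)}\frac1{d(0,\operatorname{bd}\operatorname{conv}\{\pm\bar a_t,\ t\in D\})},$$
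*where $\|A_D^{-1}\|:=\max\{\|x\|\mid\|A_Dx\|_\infty\le1\}$.*

(iii) [4, Thm. 3.1] *If $c\in\mathcal C$, then*
$$\mathrm{clm}(c)=\max_{D\in\mathcal K(c)}\ \max\{\|x\|\mid\bar a_t'x\le1,\ t\in I;\ \ \bar a_t'x\ge-1,\ t\in D\}.$$

Part (iii) is the polar form of the formula in [4]. On $\mathcal C$, both moduli depend on $c$ only through $\mathcal K(c)$. Hence they are invariant under positive scaling of $c$, and their sublevel sets are measurable cones.

For $c\in\mathcal C$ and $\beta\in\mathbb R^I$, put
$$X_c(\beta):=\operatorname{argmin}\{c'x\mid Ax\le\beta\}.$$
This mapping is positively homogeneous in $\beta$. By duality, $X_c(\beta)\ne\emptyset$ for $\beta\ge0$. The proofs need calmness only under relaxations of the constraints, so we define
$$\mathrm{clm}_+(c):=\sup\{\|x\|\mid x\in X_c(\beta),\ \beta\in[0,1]^I\}.$$
This quantity is also invariant under positive scaling of $c$.

**Lemma 2.2.** *Let $c\in\mathcal C$.*

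(i) $1\le\mathrm{clm}_+(c)\le\mathrm{clm}(c)$.

(ii) *If $\mathrm{lip}(c)\le L<\infty$, then $X_c$ is single valued on $\mathbb R^I$, and for all $\beta,\tilde\beta\in\mathbb R^I$ and $u\in\mathbb R^n$,*
$$\|X_c(\beta)-X_c(\tilde\beta)\|\le L\|\beta-\tilde\beta\|_\infty,\qquad X_c(\beta+Au)=X_c(\beta)+u.$$

(iii) *If $\mathrm{lip}(c)\le L<\infty$, then $L\ge\sqrt n$ and $|\mathcal C\cap B|\ge(2L)^{-n}|B|$.*

*Proof.* Extend each $\beta\in\mathbb R^I$ by zero to $T$, and let $\mathbf 1$ denote the vector of ones.

(i) The set $X_c(\mathbf 1)$ contains a vertex $x$ of $\{Ax\le\mathbf 1\}$. For some $t$ we then have $1=\bar a_t'x\le\|x\|$. If $x\in X_c(\beta)$, then $\bar x+\tau x\in\mathcal S_{\bar a}(c,\bar b+\tau\beta)$ for small $\tau>0$. Hence $\|x\|\le\mathrm{clm}(c)\|\beta\|_\infty$.

(ii) By Theorem 2.1(i), for small $\beta$ the set $\mathcal S_{\bar a}(c,\bar b+\beta)$ is a single point $x$ near $\bar x$. This point satisfies the constraints outside $I$ strictly, so convexity gives $X_c(\beta)=\{x-\bar x\}$. Thus, for every $L'>L$, the mapping $X_c$ is single valued and $L'$-Lipschitz near $0$. Homogeneity extends this to $\mathbb R^I$, and we let $L'\downarrow L$. The last identity follows by translating the variable.

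(iii) Take $D\in\mathcal K(c)$. By (2.1), each column of $A_D^{-1}$ has norm at least one. The average of $\|A_D^{-1}\sigma\|^2$ over $\sigma\in\{-1,1\}^D$ is therefore at least $n$, which gives $L\ge\sqrt n$.

By Theorem 2.1(ii), $\operatorname{conv}\{\pm\bar a_t,\ t\in D\}$ contains $L^{-1}B$. This polytope consists of $2^n$ simplices of equal volume. One of them is $\operatorname{conv}\{0;\ \bar a_t,\ t\in D\}$, which lies in $C_I\cap B$. ∎

For $c\in\mathcal C\setminus\{0\}$ we also use
$$\gamma(c):=d\Big(0,\operatorname{bd}\operatorname{conv}\Big\{\tfrac c{\|c\|};\ \bar a_t,\ t\in I\Big\}\Big)=\min_{\|x\|=1}\max\Big\{\tfrac{c'x}{\|c\|};\ \bar a_t'x,\ t\in I\Big\}\in(0,1].\tag{2.2}$$
For $\|c\|=1$, [7, Prop. 2.4] shows that $1/\gamma(c)$ is the calmness modulus at $((c'\bar x,\bar b),\bar x)$ of the level set mapping of [6],
$$(\alpha,b)\mapsto\{x\mid c'x\le\alpha;\ \bar a_t'x\le b_t,\ t\in T\}.$$

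### 2.3 Tools from convex geometry

Besides Brouwer's fixed point theorem, we use three standard facts.

- For $\varepsilon>0$, the ball $2B$ contains a set of at most $(1+4/\varepsilon)^n$ points such that every point of $2B$ lies within $\varepsilon$ of one of them.
- Every convex body $K\subset\mathbb R^n$ satisfies $|K-K|\le\binom{2n}n|K|\le4^n|K|$ (Rogers and Shephard [14]).
- The projection $\Pi$ onto a closed convex cone $C$ is nonexpansive. It satisfies $h-\Pi h\in C^\circ$ and $(\Pi h)'(h-\Pi h)=0$, where $C^\circ:=\{z\mid y'z\le0\text{ for all }y\in C\}$.

## 3 Approximation of Objective Vectors by Few Constraints

This section studies how close $-c$ can be to a cone $C_F$ with few generators. We begin with the effect of calmness.

**Lemma 3.1.** *Let $c\in\mathcal C$ and $\mathrm{clm}_+(c)\le\kappa$. For every integer $s\ge0$ there is $F\subset I$ with $|F|\le s$ and*
$$d(-c,C_F)\le e^{-s/(2\kappa^2)}\|c\|.$$

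*Proof.* For $s=0$ take $F=\emptyset$. It suffices to show that, if $-c\notin C_F$, then adding one index to $F$ multiplies the squared distance by at most $1-\kappa^{-2}$.

Write $-c=q+r$, where $q$ is the projection of $-c$ onto $C_F$. Then $\bar a_t'r\le0$ for $t\in F$, and $-c'r=\|r\|^2>0$. Since $-c\in C_I$, the number $\mu:=\max_{t\in I}\bar a_t'r$ is positive.

Let $\beta:=[Ar]_+$ be the componentwise positive part, and take $x\in X_c(\beta)$. Since $\beta\in[0,\mu]^I$, we have $\|x\|\le\kappa\mu$. Since $\beta$ vanishes on $F$, we have $q'x\le0$. Moreover $Ar\le\beta$, so the optimality of $x$ gives
$$\|r\|^2=-c'r\le-c'x=q'x+r'x\le\kappa\mu\|r\|.$$
Thus $\mu\ge\|r\|/\kappa$. If $\bar a_t'r=\mu$, then (2.1) yields
$$d(-c,C_{F\cup\{t\}})^2\le\|r-\mu\bar a_t\|^2\le\|r\|^2-\mu^2\le(1-\kappa^{-2})\|r\|^2.\qquad∎$$

By [7, Theorem 3.5], NC makes $\mathcal S$ Lipschitz on some ball around the nominal parameter. The lemma bounds the radius of that ball.

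**Corollary 3.2.** *Let $\bar c\in\mathcal C$. If $\mathcal S$ is Lipschitz on the open ball of radius $\varepsilon$ around $(\bar c,\bar a,\bar b)$, then*
$$\varepsilon\le\|\bar c\|\exp\Big(-\frac{n-1}{2\,\mathrm{clm}(\bar c)^2}\Big).$$

*Proof.* Lemmas 2.2(i) and 3.1 give a vector $c$ within the stated distance of $\bar c$ such that $-c\in C_F$ and $|F|\le n-1$. The point $\bar x$ is optimal for $c$, and NC fails at $c$. By Theorem 2.1(i), $\mathcal S$ lacks the Aubin property at $((c,\bar a,\bar b),\bar x)$. ∎

The next lemma says that almost complementary pairs for a fixed cone occupy little volume, whatever the cone is. For a closed convex cone $C$, a number $\alpha\in(0,1]$ and $r\in B$, define
$$M_C(r):=\begin{cases}\{z\in C^\circ\cap B\mid r'z\ge-\alpha\}&\text{if }d(r,C)\le\alpha,\\ \emptyset&\text{otherwise.}\end{cases}$$

**Lemma 3.3.** *For every closed convex cone $C\subset\mathbb R^n$ and every $\alpha\in(0,1]$,*
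$$\int_B|M_C(r)+\alpha B|\,dr\le(15\sqrt\alpha)^n|B|^2.$$

*Proof.* The integral is the volume of the compact set
$$Z:=\{(r,\zeta)\mid r\in B,\ \zeta\in M_C(r)+\alpha B\}\subset\mathbb R^{2n}.$$
Let $(r,\zeta)\in Z$, and choose $z\in M_C(r)$ with $\|\zeta-z\|\le\alpha$. Let $\Pi$ be the projection onto $C$, and put $r_0:=\Pi r$ and $h:=r_0+z$. Then $\|r-r_0\|\le\alpha$, and so $r_0'z\ge-2\alpha$.

We have $r_0,\Pi h\in C$ and $z,h-\Pi h\in C^\circ$. Hence
$$\|r_0-\Pi h\|^2=(r_0-\Pi h)'(h-\Pi h-z)=r_0'(h-\Pi h)+(\Pi h)'z-r_0'z\le2\alpha.$$
Since $\|h-(r+\zeta)\|\le2\alpha$, it follows that
$$\|r-\Pi(r+\zeta)\|\le\alpha+\sqrt{2\alpha}+2\alpha\le5\sqrt\alpha.$$
The map $(r,\zeta)\mapsto(r,r+\zeta)$ preserves volume. It sends $Z$ into
$$\{(r,w)\mid\|w\|\le3,\ \|r-\Pi w\|\le5\sqrt\alpha\},$$
whose volume is $3^n(5\sqrt\alpha)^n|B|^2$. ∎

We now turn to the effect of the Lipschitz modulus. A subset $F$ can be chosen in a very large number of ways. The idea of the next proof is to replace the cones $C_F$ by a list of only $(9L)^n$ cones, and to apply Lemma 3.3 to each of them.

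**Theorem 3.4.** *Let $L,\kappa\ge1$, let $0<\alpha\le1$, and let $\Omega\subset B$ be measurable. Suppose that for each $r\in\Omega$ there are $c\in\mathcal C$ and $F\subset I$ such that*
$$\mathrm{lip}(c)\le L,\quad\mathrm{clm}_+(c)\le\kappa,\quad|F|\le n/4,\quad d(r,C_F)\le\alpha,\quad d(-c-r,C_F)\le\alpha.$$
*Then*
$$\big(|\Omega|/|B|\big)^{1/n}\le1080\,L\,\kappa\,\alpha^{1/4}.$$

*Proof.* Put $\delta:=1/L$ and $s:=\lfloor n/4\rfloor$. Choose $N\subset2B$ with at most $(1+8L)^n\le(9L)^n$ points, such that every point of $2B$ lies within $\delta/2$ of $N$. For $w\in N$ let
$$I_w:=\{t\in I\mid|\bar a_t'w|\le\delta/2\},\qquad M_w(r):=M_{C_{I_w}}(r).$$
The sets $I_w$ do not depend on $r$, $c$ or $F$.

Fix $r\in\Omega$, together with its $c$ and $F$. Choose a subspace $H$ of dimension $n-s$ orthogonal to all $\bar a_t$, $t\in F$. Let $\Pi_H$ be the orthogonal projection onto $H$.

*Step 1.* We claim that
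$$\frac1{2\kappa}(B\cap H)\subset\bigcup_{w\in N}\Pi_H\big(M_w(r)-M_w(r)\big).\tag{3.1}$$
For $u\in\mathbb R^n$ define
$$\beta^\pm(u):=[\pm Au-\delta\mathbf 1]_+,\qquad\Theta(u):=X_c(\beta^+(u))-X_c(\beta^-(u)).$$
By Lemma 2.2(ii), $\Theta$ is single valued and continuous. Since $\|\beta^+(u)-\beta^-(u)-Au\|_\infty\le\delta$, the same lemma gives
$$\|\Theta(u)-u\|=\|X_c(\beta^+(u))-X_c(\beta^-(u)+Au)\|\le L\delta=1.$$

Let $v\in B\cap H$. The map $u\mapsto v+\Pi_H(u-\Theta(u))$ sends $2B\cap H$ into itself. By Brouwer's theorem it has a fixed point $u$, and then $\Pi_H\Theta(u)=v$. Put
$$z^\pm:=\frac1{2\kappa}X_c(\beta^\pm(u)),\qquad\text{so that}\qquad\Pi_H(z^+-z^-)=\frac v{2\kappa}.$$
Choose $w\in N$ with $\|u-w\|\le\delta/2$. To prove (3.1), we check that $z^\pm\in M_w(r)$.

- For $t\in F$ we have $\bar a_t'u=0$, so $t\in I_w$ by (2.1). Hence $C_F\subset C_{I_w}$ and $d(r,C_{I_w})\le\alpha$.
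- For $t\in I_w$ we have $|\bar a_t'u|\le\delta$, so $\beta_t^\pm(u)=0$ and $\bar a_t'z^\pm\le0$. Hence $z^\pm\in C_{I_w}^\circ$.
- Since $\beta^\pm(u)\in[0,2]^I$ and $\mathrm{clm}_+(c)\le\kappa$, we have $\|z^\pm\|\le1$.
- The origin is feasible for the right-hand sides $\beta^\pm(u)$, so $c'z^\pm\le0$. The vector $-c-r$ lies within $\alpha$ of $C_{I_w}$, so $(-c-r)'z^\pm\le\alpha$. Therefore $r'z^\pm=-c'z^\pm-(-c-r)'z^\pm\ge-\alpha$.

This proves (3.1).

*Step 2.* Let $K_w(r):=M_w(r)+\alpha B$. This set is either empty or a convex body, and
$$K_w(r)-K_w(r)=M_w(r)-M_w(r)+2\alpha B.$$
If $v\in\Pi_H(M_w(r)-M_w(r))$, then the intersection of this difference body with $v+H^\perp$ contains an $s$-dimensional ball of radius $2\alpha$.

Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$, with $\omega_0=1$. Note that $\omega_{n-s}\,\omega_s\ge\omega_n=|B|$. Fubini's theorem and (3.1) give
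$$\sum_{w\in N}|K_w(r)-K_w(r)|\ge(2\kappa)^{-(n-s)}\omega_{n-s}\,(2\alpha)^s\omega_s\ge(2\kappa)^{-n}\alpha^{n/4}|B|.$$
By the Rogers–Shephard inequality,
$$\sum_{w\in N}|K_w(r)|\ge(8\kappa)^{-n}\alpha^{n/4}|B|.\tag{3.2}$$

*Step 3.* Inequality (3.2) holds for every $r\in\Omega$. Integrating it over $\Omega$ and applying Lemma 3.3 to each cone $C_{I_w}$, we obtain
$$|\Omega|\,(8\kappa)^{-n}\alpha^{n/4}|B|\le(9L)^n(15\sqrt\alpha)^n|B|^2.$$
Since $8\cdot9\cdot15=1080$, this is the assertion. ∎

## 4 Lower Bounds on the Lipschitz Modulus

The first theorem concerns a prescribed objective vector. NC is not assumed. When it fails at $\bar c$, the Lipschitz modulus is infinite and the bounds hold trivially.

**Theorem 4.1.** *Assume (2.1). Let $\bar c\in\mathcal C\setminus\{0\}$ and $\bar p=(\bar c,\bar a,\bar b)$.*

(i) *Let $0<\theta\le1$. Suppose that every $c$ with $\|c-\bar c\|<\theta\|\bar c\|$ belongs to $\mathcal C$ and satisfies $\mathrm{clm}(c)\le\kappa$, or merely $\mathrm{clm}_+(c)\le\kappa$. Then*
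$$\operatorname{lip}\mathcal S(\bar p,\bar x)\ge(\|\bar x\|+1)\,\frac\theta{2500\,\kappa}\exp\Big(\frac n{64\kappa^2}\Big).$$

(ii) *With $\gamma:=\gamma(\bar c)$ and no further assumption,*
$$\operatorname{lip}\mathcal S(\bar p,\bar x)\ge(\|\bar x\|+1)\,\frac{\gamma^2}{2500}\exp\Big(\frac{\gamma^2n}{64}\Big).$$

*The same bounds, without the factor $\|\bar x\|+1$, hold for $\mathrm{lip}(\bar c)$.*

*Proof.* By Theorem 2.1 it suffices to bound $L:=\mathrm{lip}(\bar c)$. We may assume that $L<\infty$ and $\|\bar c\|=1$.

(i) By Lemma 2.2(i), $\kappa\ge1$ and $\mathrm{clm}_+(c)\le\kappa$ on the given ball. Let $\Omega\subset B$ be the open ball with center $-\bar c/2$ and radius $\theta/2$. Put
$$j:=\lfloor n/8\rfloor,\qquad\alpha:=e^{-j/(2\kappa^2)}.$$
If $r\in\Omega$, then $\|-2r-\bar c\|<\theta$. Hence $-r\in\mathcal C$ and $\mathrm{clm}_+(-r)\le\kappa$. Lemma 3.1 gives a set $F(r)$ with $|F(r)|\le j$ and $d(r,C_{F(r)})\le\alpha$.

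The point $-\bar c-r$ also lies in $\Omega$. The hypotheses of Theorem 3.4 therefore hold with $c=\bar c$ and $F=F(r)\cup F(-\bar c-r)$. Using $j\ge n/8-1$ and $\kappa\ge1$, we get
$$\frac\theta2\le1080\,L\kappa\,e^{-j/(8\kappa^2)}\le1080\,e^{1/8}L\kappa\,e^{-n/(64\kappa^2)}.$$
The claim follows because $2160\,e^{1/8}<2500$.

(ii) Let $\|c-\bar c\|<\gamma$, and let $x\ne0$ satisfy $c'x\le0$. Then $\bar c'x<\gamma\|x\|$, so (2.2) gives
$$\max_{t\in I}\bar a_t'x\ge\gamma\|x\|.$$
This shows that $c\in\mathcal C$. Every $x\in X_c(\beta)$ with $\beta\in[0,1]^I$ satisfies $c'x\le0$ and $Ax\le\mathbf 1$, so it also shows that $\mathrm{clm}_+(c)\le1/\gamma$. Apply (i) with $\theta=\gamma$ and $\kappa=1/\gamma$. ∎

The second theorem compares the two moduli at the same objective vector, with no assumption on its neighbors.

**Theorem 4.2.** *Assume (2.1). For $\kappa,L\ge1$ let*
$$E(\kappa,L):=\{c\in\mathcal C\mid\mathrm{clm}(c)\le\kappa,\ \mathrm{lip}(c)\le L\}.$$
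*Then*
$$\nu\big(E(\kappa,L)\big)\le\Big(2500\,L^2\kappa\,e^{-n/(32\kappa^2)}\Big)^n.$$

*Proof.* We may assume that $E(\kappa,L)\ne\emptyset$. Put
$$\Omega:=-E(\kappa,L)\cap B,\qquad s:=\lfloor n/4\rfloor,\qquad\alpha:=e^{-s/(2\kappa^2)}.$$
For $r\in\Omega$ take $c=-r$, and let $F$ be given by Lemma 3.1. Since $-c-r=0$, Theorem 3.4 applies and yields
$$\big(|\Omega|/|B|\big)^{1/n}\le1080\,e^{1/8}L\kappa\,e^{-n/(32\kappa^2)}.$$
By Lemma 2.2(iii), $|B|\le(2L)^n|\mathcal C\cap B|$. Combining the two inequalities proves the theorem. ∎

**Corollary 4.3.** *Assume (2.1). For all $c\in\mathcal C$ outside a cone of relative measure at most $n^{-n}$,*
$$\mathrm{clm}(c)^2\,\log\mathrm{lip}(c)\ge\frac n{4096}.\tag{4.1}$$
*For these $c$, the same inequality holds with the calmness and Lipschitz moduli of $\mathcal S$ at $((c,\bar a,\bar b),\bar x)$.*

*Proof.* For integers $i\ge0$ put
$$\kappa_i:=2^{i+1},\qquad L_i:=\exp\big(4^{-i}n/4096\big).$$
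Suppose that $c$ violates (4.1), and choose $i\ge0$ with $2^i\le\mathrm{clm}(c)<2^{i+1}$. Then $c\in E(\kappa_i,L_i)$. By Lemma 2.2(iii) and the inequality $\mathrm{clm}(c)\le\mathrm{lip}(c)$,
$$L_i\ge\max\{\sqrt n,\ 2^i\}.\tag{4.2}$$
In particular $L_i\ge\sqrt2$, which forces $4^i<n$. So at most $n$ indices $i$ satisfy (4.2).

For each such index we have $n/(32\kappa_i^2)=32\log L_i$, $\kappa_i\le2L_i$, and $L_i^{25}\ge2^{25/2}>5000$. Theorem 4.2 then gives
$$\nu\big(E(\kappa_i,L_i)\big)^{1/n}\le5000\,L_i^{-29}\le L_i^{-4}\le n^{-2}.$$
The exceptional cone therefore has relative measure at most $n\cdot n^{-2n}\le n^{-n}$. The last assertion holds because allowing perturbations of $\bar a$ cannot decrease either modulus. ∎

We next construct programs that nearly attain these bounds.

**Proposition 4.4.** *Let $1\le k\le n-1$ and $J:=\lceil(n-1)/k\rceil$. There are a system with a Slater point, satisfying (2.1) at the vertex $\bar x=0$, and a cone $G\subset\mathcal C$ with the following properties.*

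(i) *$\nu(G)\ge4^{-n}$, and $G$ contains an open ball of radius $1/(5\sqrt J)$ centered at a unit vector.*

(ii) *$\mathrm{clm}(c)\le18\sqrt J$ and $\gamma(c)\ge1/(18\sqrt J)$ for all $c\in G$.*

(iii) *$\mathrm{lip}(c)\le4\sqrt J\,(32k)^k$ for all $c\in G$ outside a finite union of hyperplanes.*

*Proof.* Write $n-1=k_1+\dots+k_J$ with $1\le k_j\le k$, and write $x=(x_0,x^1,\dots,x^J)$ with $x^j\in\mathbb R^{k_j}$. Put $q:=2\sqrt k$ and consider the system
$$\tfrac12\big(x_0+q^{-1}z'x^j\big)\le0,\qquad1\le j\le J,\quad z\in\mathbb Z^{k_j},\quad\|z\|\le q.$$
All constraints are active at $0$, condition (2.1) holds, and $(-1,0,\dots,0)$ is a Slater point. Let
$$G:=\Big\{-(\tau,f^1,\dots,f^J)\ \Big|\ \tau>0,\ \sum_j\|f^j\|\le\tau/4\Big\}.$$

We prove (ii) first, together with the inclusion $G\subset\mathcal C$. For a unit vector $y\in\mathbb R^{k_j}$, round the coordinates of $qy$ toward zero. The resulting integer vector $z$ satisfies $\|z\|\le q$ and $\|z-qy\|\le q/2$, so $z'y\ge q/2$. With $\mu:=\max_j\|x^j\|$, it follows that $Ax\le\mathbf 1$ implies $x_0+\mu/2\le2$.

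Let $c\in G$ with $\tau=1$. Then $c'x\le2$ implies $x_0+\mu/4\ge-2$. The two inequalities together give $\mu\le16$ and $-6\le x_0\le2$. Hence
$$Ax\le\mathbf 1\ \text{ and }\ c'x\le2\quad\Longrightarrow\quad\|x\|\le18\sqrt J.\tag{4.3}$$
In particular $c\in\mathcal C$. Since $\|c\|\le2$, (4.3) and (2.2) give $\gamma(c)\ge1/(18\sqrt J)$.

The first coordinate shows that the coefficients of any representation of $-c$ in a cone $C_D$ sum to $2$. Thus, for $D\in\mathcal K(c)$, the inequalities $\bar a_t'x\ge-1$, $t\in D$, imply $c'x\le2$. Theorem 2.1(iii) and (4.3) now give $\mathrm{clm}(c)\le18\sqrt J$.

(i) Every $(\tau,f)\in C_I$ satisfies $\sum_j\|f^j\|\le\tau$. The map $(\tau,f)\mapsto(\tau,f/4)$ therefore sends $\mathcal C\cap B$ into $G\cap B$, which gives $\nu(G)\ge4^{-(n-1)}$. If $c$ lies within $1/(5\sqrt J)$ of $(-1,0,\dots,0)$, then $\tau\ge4/5$ and $\sum_j\|f^j\|\le1/5$. Hence $c\in G$.

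(iii) NC holds at every $c\in G$ outside the subspaces spanned by $n-1$ or fewer constraint vectors. By Theorem 2.1(ii), it suffices to bound $\|A_D^{-1}\|$ for every nonsingular $A_D$.

Let $D_j$ be the set of rows of $A_D$ that come from block $j$. The $k_j$ columns corresponding to $x^j$ vanish outside $D_j$, so $|D_j|\ge k_j$. Consequently one block $i$ has $|D_i|=k_i+1$, and all other blocks have $|D_j|=k_j$. The matrix $2A_D$ is thus block triangular. Its diagonal blocks are a matrix with rows $(1,z'/q)$ acting on $(x_0,x^i)$, and matrices with rows $z'/q$ acting on $x^j$ for $j\ne i$.

Each diagonal block $Q$ is nonsingular, has order at most $k+1$, and has rows of norm at most $\sqrt2$. By integrality, $|\det Q|\ge q^{-k}$. The norm of a column of $Q^{-1}$ is the volume spanned by the other rows divided by $|\det Q|$. It is therefore at most $(\sqrt2\,q)^k=(8k)^{k/2}$. Hence
$$\|Q^{-1}y\|\le R\,\|y\|_\infty,\qquad R:=(k+1)(8k)^{k/2}\le(32k)^{k/2}.$$
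If $\|A_Dx\|_\infty\le1$, then $\|(x_0,x^i)\|\le2R$, and $\|x^j\|\le R(2+2R)\le4R^2$ for $j\ne i$. Thus $\|x\|\le4R^2\sqrt J\le4\sqrt J\,(32k)^k$. ∎

**Remark 4.5.** In Proposition 4.4 we have $n/(2k)\le J\le2n/k$.

(i) For objective vectors near the center of the ball, Theorem 4.1 applies with $\kappa=18\sqrt J$ and $\theta=1/(10\sqrt J)$. Both of its exponents are then at least a constant multiple of $k$, while the exponent in Proposition 4.4(iii) is $k\log(32k)$. The remaining factors are polynomial in $n$. In this sense the exponents are sharp up to a logarithmic factor.

(ii) If $k\ge\log n$, then almost every $c\in G$ satisfies
$$\mathrm{clm}(c)^2\log\mathrm{lip}(c)\le1296\,n\log(32k).$$
For $n>4$, the cone $G$ has relative measure larger than $n^{-n}$. Taking $k=\lceil\log n\rceil$ shows that the right-hand side of (4.1) cannot exceed $O(n\log\log n)$.

(iii) For $k=n-1$, almost every $c\in G$ satisfies NC and
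$$\mathrm{clm}(c)\le18,\qquad\frac{e^{n/20736}}{810000}\le\mathrm{lip}(c)\le4(32n)^n.$$

The last example shows that the number of active constraints does not by itself force a large Lipschitz modulus.

**Example 4.6.** Let $W$ be any nonempty finite set of unit vectors in $\mathbb R^{n-1}$. For $x=(x_0,y)\in\mathbb R\times\mathbb R^{n-1}$, consider
$$\begin{array}{ll}\text{minimize}&-x_0-2(y_1+\dots+y_{n-1})\\ \text{subject to}&y_i\le0,\quad i=1,\dots,n-1,\\ &\tfrac12(x_0+w'y)\le0,\quad w\in W.\end{array}$$
The constraint vectors are pairwise non-collinear and satisfy (2.1). All constraints are active at $\bar x=0$, and $(-n,-1,\dots,-1)$ is a Slater point.

In any KKT representation of $-c$, the multipliers $\lambda_w$ sum to $2$. The multiplier of $y_i\le0$ is then $2-\frac12\sum_w\lambda_ww_i\ge1$. Hence every $D\in\mathcal K(c)$ consists of the $n-1$ sign constraints and exactly one element of $W$, and NC holds.

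If $\|A_Dx\|_\infty\le1$, then $\|y\|\le\sqrt n$ and $|x_0|\le2+\sqrt n$. Therefore $\mathrm{lip}(c)\le2+2\sqrt n$, however large $W$ is.

**Remark 4.7.** The results do not extend to all norms on $\mathbb R^n$. With the supremum norm and the constraints $x_i\le0$, $i=1,\dots,n$, both moduli equal $1$ for every $c\in\mathcal C$.

For the Euclidean norm, two questions remain open. We do not know whether an inequality of the form (4.1) holds for every $c\in\mathcal C$, with no exceptional set. We also do not know whether the logarithmic factor in Remark 4.5 is necessary.
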